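# Scheduled Sampling Is Within a Constant of Adaptive Sampling on Log-Concave Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sleep schedule fixed in advance cannot use its readings to decide which sensor to wake next. We bound the information lost in this way when the field has a log-concave distribution and the sensors add independent Gaussian noise. Every adaptive policy with $k$ readings is matched by a randomized schedule to within $3.01k$ nats, and also to within a factor of 30. Neither bound depends on the number of sensors, their correlations or the noise level, and a loss of $0.22k$ nats can be unavoidable. Under a single sensor failure, a constant factor is achieved in polynomial time from the covariance matrix alone. So is a loss of $O(k)$ nats, if one spare sensor may be woken. For mixtures of $c$ log-concave laws, including Gaussian mixtures, and $k\ge2$, the worst-case factor is $\Theta(c)$, up to an additive $\ln c$.**

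## I. Introduction

A sensor network saves energy by reading a few sensors and inferring the rest. Limam and Naouach [1] choose these sensors through a game in which the payoff is entropy and the opponent makes one sensor fail. Their algorithm, ORSg, returns a distribution over sampling plans. The plans can be drawn ahead of time, so each sensor knows when it may sleep.

That guarantee compares one schedule with the best schedule. It leaves open how much is lost by scheduling at all, since a sink that examines each reading before requesting the next one might learn much more. For a Gaussian field nothing is lost, because conditional covariances do not depend on the observed values. For general fields the loss is unbounded.

In this paper, we settle the question up to universal constants for all *log-concave* fields. This class contains Gaussian fields conditioned on convex constraints, such as limits on range or slope. It also contains Markov fields with convex potentials, uniform laws on convex sets, and linear images of independent Laplace or exponential sources. In these models the readings do change the conditional covariance, and a policy can pursue the directions whose variance has grown.

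We show that the information collected by *any* policy is nevertheless determined, up to constants, by the prior covariance of the sensors it wakes. Thus feedback gains only a constant number of nats per reading, and so does any knowledge of the law beyond its covariance. The same argument shows that $k$ adaptive noisy linear measurements, however decoded, never reconstruct a log-concave signal better in mean square than its first $7k$ principal components.

Section II sets up the problem and recalls a variance inequality. Section III proves the main theorem and derives robust schedules. Section IV treats tightness and mixture models. Section V reviews earlier work, and Section VI concludes.

## II. The adaptive sampling problem

### A. Problem Modelling

Let $V$ be a set of $n$ sensors. The field is a random vector $Z\in\mathbb R^V$ with covariance $K$. It is *log-concave* if, on its affine hull, it has a density whose logarithm is concave. Sensor $s$ reads
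$$X_s=Z_s+N_s,$$
where the $N_s$ are standard Gaussians, independent of each other and of $Z$. Other noise levels are handled by rescaling $Z_s$.

A *plan* is a set of at most $k$ sensors, and a *schedule* is a distribution over plans. A *policy* $\pi$ reads at most $k$ distinct sensors one after another. Each choice may depend on the earlier readings and on an independent random seed. The seed and the readings form the *transcript*.

Let $S_\pi$ be the random set of sensors read, and let $I(\pi)$ be the mutual information, in nats, between $Z$ and the transcript. We write $I(A)$ for a fixed plan $A$, so a schedule collects $\mathbb E\,I(A)$.

If exactly $k$ sensors are read, the chain rule for differential entropy gives
$$h(X_{V-S_\pi}\mid\text{transcript})=h(X_V)-\tfrac k2\ln(2\pi e)-I(\pi).$$
Maximizing $I$ therefore minimizes the uncertainty about the sleeping sensors. This is the objective of [1], for continuous readings.

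A *failure event* is a set $B\subseteq V$, chosen without knowledge of the field, the noise or the seed. A request to a sensor in $B$ returns only a failure notice, to which the policy may react. Running $\pi$ under $B$ gives an ordinary policy $\pi_B$ that reads only sensors outside $B$.

Our yardstick is the information that a Gaussian field with the same covariance would yield:
$$G(A)=\tfrac12\ln\det(\mathrm{Id}+K_A),\qquad \bar G(\pi)=\mathbb E\,G(S_\pi).$$
Here $K_A$ is the principal submatrix indexed by $A$. The function $G$ is monotone and submodular. Throughout, $d=\operatorname{rank}K$ and $r=\min(k,d)$.

### B. The Variance of Quadratic Forms

We use Prékopa's theorem [2], by which marginals of log-concave functions, and linear images of log-concave vectors, are log-concave. We also use an inequality of Letwin [3], which extends one of Chen and Klartag [4]. As it is recent, the Appendix reproduces its proof from older results.

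**Theorem 1.** *[3] If $x$ is a centered log-concave vector with covariance $\Gamma$, and $M$ is a symmetric matrix, then*
$$\operatorname{Var}(x^\top Mx)\le 8\operatorname{tr}(M\Gamma M\Gamma).$$

## III. Scheduling against adaptive policies

Our main result is the following comparison.

**Theorem 2.** *Let $Z$ be log-concave. Every policy $\pi$ satisfies*
$$\bar G(\pi)-2.5r\le I(\pi)\le\bar G(\pi)+1.01r,\tag{1}$$
$$\tfrac16\bar G(\pi)\le I(\pi)\le6\,\bar G(\pi).\tag{2}$$
*Every fixed plan $A$ satisfies*
$$\max\{G(A)-2r,\ \tfrac15G(A)\}\le I(A)\le G(A).\tag{3}$$

The posterior covariance fluctuates at a rate given by the third moments of the posterior. We first show that these moments are small in directions that have already been measured well. The resulting bound telescopes along any policy.

### A. Third Moments of a Posterior

Let $\|\cdot\|_F$ denote the Frobenius norm.

**Lemma 1.** *Let $x\in\mathbb R^d$ have density proportional to $e^{-x^\top Qx/2}\varphi(x)$, where $Q\succeq0$ and $\varphi$ is log-concave. Let $m$ and $C$ be its mean and covariance. For $a\in\mathbb R^d$, put*
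$$T=\mathbb E\big[\langle a,x-m\rangle(x-m)(x-m)^\top\big].$$
*Then $CQC\preceq C$, and*
$$\|C^{-1/2}TC^{-1/2}\|_F^2\le8\,a^\top(C-CQC)\,a.$$

*Proof.* Replace $x$, $Q$ and $a$ by $C^{-1/2}(x-m)$, $C^{1/2}QC^{1/2}$ and $C^{1/2}a$. We may then assume $m=0$ and $C=\mathrm{Id}$.

The function
$$z\mapsto\mathbb E\,e^{\langle Qz,x\rangle-z^\top Qz/2}\ \propto\int e^{-(x-z)^\top Q(x-z)/2}\varphi(x)\,dx$$
is log-concave by Prékopa's theorem. It is finite near the origin, where it has value 1 and gradient 0. Hence it is at most 1 everywhere, and so
$$\mathbb E\,e^{\langle y,Q^{1/2}x\rangle}\le e^{|y|^2/2}\quad\text{for all }y.\tag{4}$$
Expanding at $y=0$ gives $Q\preceq\mathrm{Id}$, which is the first claim.

For the second claim, we take many copies of $x$ and remove most of the Gaussian factor from their average. Fix $0<b<1$. Let $x_1,\dots,x_N$ be independent copies, and put
$$s_N=N^{-1/2}\sum_ix_i,\qquad w_N=\exp(b\,s_N^\top Qs_N/2).$$
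Inequality (4) also holds with $s_N$ in place of $x$. Averaging it over $y\sim\mathcal N(0,b\,\mathrm{Id})$ gives $\mathbb Ew_N\le(1-b)^{-d/2}$. The same bound for a slightly larger $b$ shows that $w_N$ is bounded in $L^p$, uniformly in $N$, for some $p>1$.

Let a tilde denote the law reweighted by $w_N/\mathbb Ew_N$. This law is exchangeable. It is log-concave, because the quadratic form $\sum_ix_i^\top Qx_i-b\,s_N^\top Qs_N$ is nonnegative.

Put $z_i=x_i-N^{-1/2}s_N$. Under the reweighted law, $(z_1,\dots,z_N)$ is log-concave. By exchangeability it is centered, with covariance
$$\big(\mathrm{Id}_N-\tfrac1N\mathbf 1\mathbf 1^\top\big)\otimes\Gamma_N,\qquad\Gamma_N=\tfrac12\tilde{\mathbb E}\,(x_1-x_2)(x_1-x_2)^\top.$$
For a symmetric matrix $M$, define
$$U_N=N^{-1/2}\sum_i(z_i^\top Mz_i-\operatorname{tr}M)=N^{-1/2}\sum_i(x_i^\top Mx_i-\operatorname{tr}M)-N^{-1/2}s_N^\top Ms_N.$$
Theorem 1 gives
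$$\widetilde{\operatorname{Var}}(U_N)\le8\operatorname{tr}(M\Gamma_NM\Gamma_N).\tag{5}$$

Now let $N\to\infty$, and put $\ell=\mathbb E[(x^\top Mx)\,x]$. Under the original law, the central limit theorem gives
$$(x_1,x_2,s_N,U_N)\Rightarrow(x_1,x_2,g,\langle\ell,g\rangle+g').$$
Here $g$ is a standard Gaussian vector, $g'$ is a centered Gaussian scalar, and $x_1,x_2,g,g'$ are independent.

Every moment of $U_N$ is bounded uniformly in $N$. By Hölder's inequality, $w_N(1+U_N^2+|x_1-x_2|^2)$ is uniformly integrable, so we may pass to the limit in (5). In the limit, the reweighting only changes the covariance of $g$ to $(\mathrm{Id}-bQ)^{-1}$. Thus $\Gamma_N\to\mathrm{Id}$ and
$$\ell^\top(\mathrm{Id}-bQ)^{-1}\ell\le8\|M\|_F^2.$$
Since $\operatorname{tr}(MT)=\langle a,\ell\rangle$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(MT)^2\le8\|M\|_F^2\;a^\top(\mathrm{Id}-bQ)a.$$
Take $M=T$ and let $b\to1$. □

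### B. Proof of Theorem 2

Write $Z_s=\mathbb EZ_s+\langle\alpha_s,\Theta\rangle$, where $\Theta\in\mathbb R^d$ has a log-concave density $\mu$, mean 0 and covariance $\mathrm{Id}$. Subtract the known means from the readings. We abbreviate $I=I(\pi)$ and $\bar G=\bar G(\pi)$.

*Step 1: continuous time.* We spread each reading over a unit of time, as in stochastic localization [5]. Let
$$dY_t=\langle a_t,\Theta\rangle\,dt+d\beta_t,\qquad0\le t\le k,$$
where $\beta$ is an independent Brownian motion. On $(i-1,i]$ we set $a_t=\alpha_s$ for the $i$th sensor $s$ read, and pass $Y_i-Y_{i-1}$ to the policy as its reading. After the policy stops, $a_t=0$. This reproduces the joint law of $\Theta$ and the transcript.

Given the seed and the path up to time $t$, the posterior density of $\Theta$ is proportional to
$$\exp\Big(\Big\langle\int_0^ta_u\,dY_u,\theta\Big\rangle-\tfrac12\theta^\top Q_t\theta\Big)\mu(\theta),\qquad Q_t=\int_0^ta_ua_u^\top\,du.$$
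It has the form required by Lemma 1. At time $k$ it depends only on the transcript, so the path carries no additional information. Also $\operatorname{rank}Q_k\le r$ and $\mathbb E\ln\det(\mathrm{Id}+Q_k)=2\bar G$.

Let $m_t$ and $C_t\succ0$ be the posterior mean and covariance. Let $T_t$ be the matrix of Lemma 1 for the vector $a_t$. Put
$$v_t=a_t^\top C_ta_t,\qquad q_t=a_t^\top C_tQ_tC_ta_t,$$
so that $0\le q_t\le v_t$. Apply the filtering equations [6] and Duncan's formula [7] on each unit interval, conditionally on the past. For the innovation Brownian motion $W$, they give
$$dC_t=T_t\,dW_t-C_ta_ta_t^\top C_t\,dt,\qquad2I=\mathbb E\int_0^kv_t\,dt.\tag{6}$$

The stochastic integrals below have mean zero. Indeed, $a_t$ and $Q_t$ are bounded and $\Theta$ has moments of all orders, so $\mathbb E\|T_t\|_F^2$ and $\mathbb Ev_t$ are bounded. Moreover, $\operatorname{tr}(C_t^{-1}T_t)^2\le8d\,v_t$ by Lemma 1.

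*Step 2: two measures of progress.* Define
$$R=\mathbb E|m_k|^2=d-\mathbb E\operatorname{tr}C_k,\qquad D=\mathbb E\operatorname{tr}(Q_kC_k).$$
By (6) and the product rule,
$$R=\mathbb E\int_0^k|C_ta_t|^2\,dt,\qquad D=\mathbb E\int_0^k(v_t-q_t)\,dt.\tag{7}$$
The matrix $C_k^{1/2}Q_kC_k^{1/2}$ has rank at most $r$, and by Lemma 1 its eigenvalues lie in $[0,1]$. With (6) and (7), this gives
$$0\le D\le\min(r,2I).\tag{8}$$

*Step 3: the determinant.* Itô's formula gives
$$-\mathbb E\ln\det C_k=\mathbb E\int_0^k\Big(v_t+\tfrac12\|C_t^{-1/2}T_tC_t^{-1/2}\|_F^2\Big)dt.$$
By Lemma 1, the second term of the integrand is at most $4(v_t-q_t)$. Hence $-\mathbb E\ln\det C_k\le2I+4D$.

The matrix $P=(\mathrm{Id}+Q_k)C_k$ has positive eigenvalues, so $\ln\det P\le\operatorname{tr}P-d$. Taking expectations yields $2\bar G-2I-4D\le D-R$, that is,
$$R\le2(I-\bar G)+5D.\tag{9}$$

*Step 4: a bound in the other direction.* Fix $\lambda\ge1$ and let $J_t=\lambda^{-1}\mathrm{Id}+Q_t$. Then
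$$2v_t\le a_t^\top J_t^{-1}a_t+(C_ta_t)^\top J_t(C_ta_t)=\frac d{dt}\ln\det J_t+\frac{|C_ta_t|^2}\lambda+q_t.$$
Integrate, take expectations and use $\mathbb E\int q_t\,dt=2I-D$. We obtain
$$2I+D-\frac R\lambda\le\mathbb E\ln\det(\mathrm{Id}+\lambda Q_k)\le\min\{2\bar G+r\ln\lambda,\ 2\lambda\bar G\}.\tag{10}$$
The last step applies $1+\lambda x\le\lambda(1+x)$ and $1+\lambda x\le(1+x)^\lambda$ to the nonzero eigenvalues of $Q_k$.

*Step 5: conclusion.* Take $\lambda=5$ in (10) and substitute (9). The terms in $D$ cancel, leaving
$$\tfrac85I+\tfrac25\bar G\le\min\{2\bar G+r\ln5,\ 10\bar G\}.$$
As $\frac58\ln5<1.01$, this proves the upper bounds in (1) and (2). Since $R\ge0$, inequality (9) gives $I\ge\bar G-\frac52D$, and (8) yields both lower bounds.

For a fixed plan, the best linear estimate of $\Theta$ has error covariance $(\mathrm{Id}+Q_k)^{-1}$. Therefore $\mathbb EC_k\preceq(\mathrm{Id}+Q_k)^{-1}$, which gives $\mathbb E\operatorname{tr}P\le d$, or $D\le R$. Now (9) gives $I\ge G(A)-2D$, and (8) yields the lower bounds in (3). The upper bound holds because Gaussians maximize entropy for a given covariance. □

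### C. Consequences

We can now turn any policy into one that ignores the values it reads.

**Theorem 3.** *Let $Z$ be log-concave. For every policy $\pi$ there is a policy $\pi^\circ$ whose choices depend only on its seed and on failure notices, with the following property. Under every failure event $B$, the two policies wake identically distributed sets of sensors, and*
$$I(\pi^\circ_B)\ge\max\{I(\pi_B)-3.01r,\ \tfrac1{30}I(\pi_B)\}.$$
*In the absence of failures, $\pi^\circ$ is a schedule.*

*Proof.* Before deployment, draw an independent copy $X'$ of $X$. Let $\pi^\circ$ run $\pi$ on the values in $X'$ and on the real failure notices. Under $B$, the set it reads has the law of $S_{\pi_B}$ and is independent of the real field and noise. By (3), it collects at least $\max\{\bar G(\pi_B)-2r,\ \bar G(\pi_B)/5\}$. Apply the upper bounds in (1) and (2) to $\pi_B$. □

Since the law of the active set is preserved, so is every constraint on duty cycles, energy or connectivity. Taking $V$ to be a set of sensor–time pairs, the theorem also covers policies that exploit temporal correlation in a jointly log-concave field.

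The additive bounds survive without noise. For a policy that reads exactly $k$ sensors, let $h(\pi)$ be the differential entropy of its $k$ readings given the seed.

**Corollary 1.** *Suppose the readings $X$ have an arbitrary log-concave density on $\mathbb R^V$, with no added noise. For every policy $\pi$ that reads exactly $k$ sensors, the schedule that draws $A$ from the law of $S_\pi$ satisfies $\mathbb E_A\,h(X_A)\ge h(\pi)-3.01k$.*

*Proof.* Fix the seed. The vector $y\in\mathbb R^k$ of readings determines the ordered list $\sigma(y)$ of sensors read. Its density is $f_{\sigma(y)}(y)$, where $f_\sigma$ is the density of $X_\sigma$.

Replace $X$ by $X+\delta N$ with $0<\delta\le1$. The finitely many smoothed densities $f^\delta_\sigma$ share an exponentially decaying envelope and converge almost everywhere as $\delta\to0$. Hence $f_\sigma^\delta$ and $f_\sigma^\delta\ln f_\sigma^\delta$ converge in $L^1$. It follows that $h(\pi)$ and the law of $S_\pi$ converge, uniformly over policies and seeds.

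For $\delta>0$, apply Theorem 3 to $Z=X/\delta$. Information and entropy then differ by $\frac k2\ln(2\pi e\delta^2)$ for both policies. This term cancels, and we let $\delta\to0$. □

The proof of Theorem 2 used only that $a_t$ is bounded, so it applies to general linear measurements.

**Corollary 2.** *Let $Z$ be log-concave, with covariance eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. Take $k$ linear measurements of $Z$ with independent standard Gaussian noise, choosing the measurement vectors adaptively from any bounded set. Every estimate $\hat Z$ based on the transcript satisfies*
$$\mathbb E|Z-\hat Z|^2\ge\sum_{i>7k}\kappa_i.$$

*Proof.* Inequalities (9) and (10) with $\lambda=7$ give $\frac67R\le r\ln7+4D\le6r$. Thus $\Xi=\operatorname{Cov}(m_k)$ satisfies $0\preceq\Xi\preceq\mathrm{Id}$ and $\operatorname{tr}\Xi\le7k$.

Write $Z=\mathbb EZ+L\Theta$. The least possible error is $\operatorname{tr}(L^\top L)-\operatorname{tr}(L^\top L\,\Xi)$. The subtracted term is at most the sum of the $7k$ largest eigenvalues of $L^\top L$, whose nonzero eigenvalues are those of $K$. □

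### D. Robust Schedules from the Covariance

Theorem 3 starts from a good policy, which may be hard to find. In the single-failure model of [1], we can compete with all policies knowing only $K$. Assume $n>k$, and write $\pi_j$ for $\pi_{\{j\}}$. The first line of the following algorithm takes polynomial time by a theorem of Nikolov [8].

**Algorithm 1** $Spare(K,k)$

```
A ← a k-set with det(Id + K_A) ≥ e^(−k) · max_{|S|=k} det(Id + K_S)
for all j ∈ A do
    spare(j) ← argmax_{s ∉ A} G(A − j + s)
return A and the table of spares
```

At run time we wake $A$, and we wake $\mathrm{spare}(j)$ only if $j\in A$ fails. Let $A_j$ be the set of $k$ sensors that deliver a reading when $j$ fails.

**Theorem 4.** *Let $Z$ be log-concave, and suppose one sensor fails.*

*(i) A schedule $p$, using no feedback of any kind, can be computed from $K$ in polynomial time such that*
$$\min_j\mathbb E_{A\sim p}\,I(A-j)\ge\tfrac1{100}\sup_\pi\min_jI(\pi_j).$$

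*(ii) For every $j$, Algorithm 1 achieves $I(A_j)\ge\sup_\pi I(\pi_j)-4.3k$. Here the competing policy may depend on $j$.*

*Proof.* (i) Let $\omega=\min_j\max\{G(A):j\notin A,\ |A|\le k\}$. By (2), $\sup_\pi\min_jI(\pi_j)\le6\omega$.

Running the greedy algorithm [9] for each $j$ gives an estimate $\hat\omega\in[\omega/2,\omega]$. The function $f=\min(G,2\hat\omega)$ is monotone, submodular and at most $2\omega$. Each sensor is avoided by some plan with $f\ge\omega$.

Given a distribution $y$ over failures, take such a plan $A$ avoiding the most likely failure. Then $y_j\le1/2$ for all $j\in A$, and submodularity gives
$$\sum_jy_jf(A-j)\ge f(A)-\tfrac12\sum_{j\in A}\big(f(A)-f(A-j)\big)\ge\tfrac12f(A)\ge\tfrac\omega2.$$
The left side is monotone and submodular in $A$. So greedy finds a response to $y$ worth at least $(1-1/e)\omega/2\ge0.31\omega$.

As in [1] and [10], run multiplicative weights over the failures with this oracle. Payoffs lie in $[0,2\omega]$. After $O(\log n)$ iterations, the uniform mixture of the responses is therefore worth at least $0.3\omega$ against every failure [11]. By (3), its information is at least $0.06\omega$.

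(ii) We use a version of the approximate exchange property of determinants [12]. Choose vectors $u_s$ with Gram matrix $\mathrm{Id}+K$. Then $\operatorname{vol}(S)=e^{G(S)}$ is the volume spanned by the vectors of $S$. Let $\operatorname{vol}^*$ be its maximum over $k$-sets.

Fix a $k$-set $S$ avoiding $j$, and put $\gamma=\operatorname{vol}^*/\operatorname{vol}(S)$. Suppose $j\in A$. Let $\Pi$ be the projection onto the orthogonal complement of the vectors of $A-j$. For $s\in S$, let $d_s$ be the distance from $u_s$ to the span of the other vectors of $S$.

Write $u_j=\sum_{s\in S}c_su_s+z$, with $z$ orthogonal to the span of $S$. Then
$$\sqrt{c_s^2+|z|^2/d_s^2}=\operatorname{vol}(S-s+j)/\operatorname{vol}(S)\le\gamma.$$
By counting dimensions, the span of $S$ contains a unit vector $w$ with $\Pi w=w$. Expand $w$ in the basis dual to $(u_s)_{s\in S}$, whose vectors have lengths $1/d_s$. This gives $1\le\sum_s|\Pi u_s|/d_s$. Hence
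$$|\Pi u_j|\le\sum_{s\in S}\big(|c_s|+|z|/d_s\big)|\Pi u_s|\le2k\gamma\,|\Pi u_{\mathrm{spare}(j)}|.$$
Thus $\operatorname{vol}(A_j)\ge\operatorname{vol}(A)/(2k\gamma)$, and so
$$G(A_j)\ge G(S)-k/2-\ln(2k).$$
This also holds when $j\notin A$, since then $A_j=A$. By monotonicity of $G$, (1) and (3), the total loss is at most $3.51k+\ln(2k)\le4.3k$. □

## IV. Tightness and mixture models

The additive loss has the right order.

**Theorem 5.** *For every even $k$ there is a log-concave field on which some policy beats every schedule by at least $0.22k$ nats. This holds without noise and with sufficiently weak Gaussian noise.*

*Proof.* Let $(a,b,c)$ be uniform on the tetrahedron
$$0\le b\le a,\qquad0\le c\le1-a.$$
Then $a$ has density $6a(1-a)$. Given $a$, the variables $b$ and $c$ are independent and uniform. Take $k/2$ independent triples, each observed by three sensors reading $\Lambda a$, $b$ and $c$.

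For large $\Lambda$, an optimal set of $k$ sensors contains all those of the first kind. Each of its other $k/2$ sensors adds entropy $\mathbb E\ln a=-5/6$.

A policy can instead read $a$ in each triple, and then read $b$ if $a\ge1/2$ and $c$ otherwise. The second reading adds
$$12\int_{1/2}^1a(1-a)\ln a\,da=\ln2-\tfrac{13}{12}.$$
The total advantage is $\frac k2(\ln2-\frac14)>0.22k$. The limiting argument in Corollary 1 carries this over to weak noise. □

The experiments in [1] use a Gaussian mixture, which need not be log-concave. There, identifying the component can be worth much more.

**Theorem 6.** *Let $Z$ be a mixture of $c$ log-concave laws with weights $p_i$. Let $O_i$ be the information of the best plan for component $i$, and let $O$ be that of the best plan for the mixture. Every policy satisfies*
$$I(\pi)\le\ln c+\sum_ip_iO_i+3.01k\qquad\text{and}\qquad I(\pi)\le\ln c+30c\,O.$$
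*For $k\ge2$ and every $\eta>0$, there is a mixture of $c$ Gaussians, with $O$ arbitrarily large, on which some policy has $I(\pi)\ge(c(1-1/k)-\eta)\,O$.*

*Proof.* As in [13], condition on the component label $J$. Writing $I_i$ for information under component $i$, the chain rule gives
$$I(\pi)=I(J;\text{transcript})+\sum_ip_iI_i(\pi).$$
The first term lies in $[0,\ln c]$. Theorem 3 gives $I_i(\pi)\le\min(O_i+3.01k,\,30O_i)$. The same identity, applied to the best plan for component $i$, gives $O\ge p_iO_i$. Both upper bounds follow.

For the example, take $J$ uniform on $\{1,\dots,c\}$, one sensor with signal $\Lambda J$, and $c$ groups of $k$ sensors. The signals in group $J$ are independent $\mathcal N(0,\Lambda)$ variables, and those in the other groups are zero. Then
$$\tfrac k{2c}\ln(1+\Lambda)\le O\le\ln c+\tfrac k{2c}\ln(1+\Lambda).$$
A policy reads the first sensor, estimates $J$, and reads $k-1$ sensors of the indicated group. As $\Lambda\to\infty$, it collects at least $(1-o(1))\frac{k-1}2\ln(1+\Lambda)$. □

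## V. Related Works

Randomized sensing against an adversary is studied in [1] and [10]. Both works approximate the best distribution over plans. Theorem 4(i) uses their algorithmic scheme, and its new content is the comparison with adaptive policies under the true law.

Krause and Guestrin [13] come closest to our question. They bound the advantage of sequential entropy sampling for Gaussian processes with uncertain parameters, starting from the fact that there is none once the parameters are known. Information-based complexity has similar results for Gaussian and elliptically contoured priors [14]. Those arguments rely on an explicit form of the conditional laws, which a general log-concave field lacks. We know of no earlier constant bound for this class.

Constant adaptivity gaps are known for submodular objectives with *independent* items [15], [16]. Running a policy on an independent copy of the data, as in Theorem 3, is a device from that literature [16]. Adaptive greedy rules are analyzed under adaptive submodularity in [17], under conditions on the noise in [18], and for Gaussian and mixture signals in [19].

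Limits on adaptive sensing of sparse signals appear in [20]. Hamidi and Bayati [21] control cumulative posterior variance for general priors, through a bound that charges the whole budget to every direction. In contrast, $\bar G$ charges only the sensors actually read. Our pair of additive and multiplicative bounds resembles the half-bit and factor-two bounds for Gaussian feedback capacity [22].

Following a covariance through Gaussian observations is Eldan's method [5]. In the noiseless limit, the additive part of (3) is the entropic form [23] of the slicing theorem of Klartag and Lehec [24], and we do not claim that statement as new. Our contributions are the refinement of the third-moment bound in Lemma 1 and the resulting comparison for adaptive policies.

## VI. Discussion and Conclusion

For log-concave fields in Gaussian noise, a precomputed schedule loses $\Theta(1)$ nats per reading in the worst case, and never more than a constant factor. For mixtures, Theorem 6 shows what the adaptation module proposed in [1] should track. Once the current component and its covariance are known, further reaction to the readings gains only a constant per reading.

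Our constants are not sharp, and the additive one lies between $0.22$ and $3.01$. We have not treated discrete fields, or failures that depend on the field. It also remains open whether a suitable analogue of Corollary 2 holds when principal components must be replaced by $O(k)$ physical sensors.

## Appendix: Proof of Theorem 1

The argument is that of [3] and [4]. By a linear change of variables, assume $\Gamma=\mathrm{Id}$ and that $M$ is diagonal. By continuity, assume $M$ is invertible. After smoothing, restricting to a large ball and renormalizing, we may assume that $x$ has density $e^{-U}$ on an ellipsoid in $\mathbb R^d$, with $U$ smooth and convex up to the boundary.

By [25] and [26], there is a smooth convex $\psi$ on $\mathbb R^d$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ maps it diffeomorphically to the law of $x$. Its Hessian $H$ is positive definite and bounded [26], and
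$$\ln\det H=U(\nabla\psi)-\psi.\tag{11}$$
Expectations below are under $e^{-\psi}$, with $x=\nabla\psi$. Integration by parts gives $\mathbb EH=\mathrm{Id}$. The operator
$$\mathcal Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla U(\nabla\psi),\nabla u\rangle$$
satisfies $\mathbb E[g\,\mathcal Lu]=-\mathbb E\langle H^{-1}\nabla g,\nabla u\rangle$ for compactly supported Lipschitz $g$.

Write $H_i=\partial_iH$. Differentiating (11) twice gives
$$\mathcal LH=-H+H(\nabla^2U)H+\Omega,\qquad\Omega_{ij}=\operatorname{tr}(H^{-1}H_iH^{-1}H_j).$$
Put $B=|M|$, and define
$$F=\operatorname{tr}(BHBH),\qquad E=\sum_{i,j}(H^{-1})_{ij}\operatorname{tr}(BH_iBH_j).$$
Convexity of $U$ yields $\mathcal LF\ge-2F+2\operatorname{tr}(BHB\,\Omega)+2E$.

At any given point, change coordinates so that $H=\mathrm{Id}$ and $B=\operatorname{diag}(b_i)$, transforming $B$ like $H^{-1}$. Symmetry of third derivatives gives
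$$\operatorname{tr}(BHB\,\Omega)=\sum_{i,j,l}b_i^2\psi_{ijl}^2\ge\sum_{i,j,l}b_ib_j\psi_{ijl}^2=E.$$
Hence $\mathcal LF\ge4E-2F$.

To integrate this inequality, note that $\mathcal L\psi$ is bounded. Taking $g=(2t-\psi)_+$ and $u=\psi$ shows that
$$\mathbb E\big[\langle H^{-1}\nabla\psi,\nabla\psi\rangle\,\mathbf 1_{\psi<2t}\big]=O(t).$$
Let $\chi_t=\chi(\psi/t)$, where $\chi$ decreases smoothly from 1 on $(-\infty,1]$ to 0 on $[2,\infty)$. Then $\mathbb E|\mathcal L\chi_t|=O(1/t)$. Since $F$ is bounded, $\mathbb E[\chi_t\mathcal LF]=\mathbb E[F\mathcal L\chi_t]\to0$. Fatou's lemma gives $\mathbb EE\le\frac12\mathbb EF$.

The Brascamp–Lieb inequality [27] states that $\operatorname{Var}u\le\mathbb E\langle H^{-1}\nabla u,\nabla u\rangle$. Applied to the entries of $\tau=B^{1/2}HB^{1/2}$, it gives $\mathbb EF-\|M\|_F^2\le\mathbb EE$. Therefore
$$\mathbb E\|\tau\|_F^2=\mathbb EF\le2\|M\|_F^2.$$

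Finally, let $y=B^{1/2}x$, so that $x^\top Mx=\sum_i\pm y_i^2$. As in [28], integration by parts gives $\mathbb E[y_ig(y)]=\mathbb E\langle\tau_i,\nabla g(y)\rangle$ for smooth $g$, where $\tau_i$ is row $i$ of $\tau$. Thus $\sum_i\|y_i\|_{-1}^2\le\mathbb EF$, where
$$\|u\|_{-1}=\sup\{\mathbb E[u(y)g(y)]:g\text{ smooth},\ \mathbb E|\nabla g(y)|^2\le1\}.$$
Barthe and Klartag [29] show that $\operatorname{Var}f\le\sum_i\|\partial_if\|_{-1}^2$ under any log-concave law, whenever $f$ and $\nabla f$ are square integrable and $\mathbb E\nabla f=0$. Taking $f=\sum_i\pm y_i^2$ gives $\operatorname{Var}(x^\top Mx)\le4\,\mathbb EF\le8\|M\|_F^2$. □
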